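\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{booktabs}
\usepackage[semicolon]{natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}

\newcommand{\IDDp}{IDD_{\mathrm{pair}}}
\newcommand{\IDDa}{IDD_{\mathrm{all}}}
\newcommand{\IDDs}{IDD_{\mathrm{sim}}}
\newcommand{\ds}{\mathbf{d}^{\Sigma}}

\title{The characterization of distance sum:\\ a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
According to \citet{Csato2015}, anonymity, dominance preservation and
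independence of distance distribution force an accessibility index to rank
nodes by their distance sums. We prove this on metric networks by taking a
single average. Independence is understood here as the original proof uses
it: a change that keeps the distance sums of two nodes does not affect their
comparison.

The formal definition of that axiom is weaker, as it only covers transfers
between two links of one node. With it, the statement turns out to be false on
metric networks for every number of nodes $n\ge4$. We prove that it becomes
true if the triangle inequality is dropped, or if several nodes may make
transfers towards the same two nodes at once. On metric networks it also
suffices that the ranking is unchanged whenever all distance sums are.

\medskip
\noindent\textbf{JEL classification number}: D85

\noindent\textbf{AMS classification number}: 91D30
\end{abstract}

\section{Introduction}\label{Sec1}

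Subsection~\ref{Sec11} recalls the theorem to be proved, and
Subsection~\ref{Sec12} reviews the work related to it. The method and the
results are summarized in Subsection~\ref{Sec13}.

\subsection{Motivation}\label{Sec11}

Ranking the nodes of a network by their total distance from the others is an
old practice \citep{Shimbel1953,Harary1959}. \citet[Theorem~1]{Csato2015}
justifies it by three requirements. Labels should not matter
(\emph{anonymity}). A node that is nowhere farther from third nodes than
another one, and is somewhere closer, should be ranked above it
(\emph{dominance preservation}). Finally, the division of a distance sum among
the links should be immaterial (\emph{independence of distance distribution}).

The last requirement occurs in that paper in three forms. Each says that the
comparison of nodes $i$ and $j$ survives certain changes of the network:
\begin{enumerate}
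\item in the proof of the theorem, changes that keep the distance sums of $i$
and $j$ ($\IDDp$);
\item in the sentence explaining the axiom, changes that keep every distance
sum ($\IDDa$);
\item in its Definition~6, transfers of length between two links that join $i$
to nodes other than $j$ ($IDD$).
\end{enumerate}
The distinction matters because the networks must obey the triangle
inequality. Moreover, the matrix built in the original proof may violate this
inequality, so that proof has a gap under each of the three readings.

\subsection{Some related characterizations}\label{Sec12}

We know of no proof of the theorem other than the one in \citet{Csato2015}.
Its plan, which we keep, is to pass to a network where anonymity or dominance
decides the comparison. Sums are characterized through symmetry, dominance and
an invariance condition in decision theory \citep{Milnor1954} and in social
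choice \citep{dAspremontGevers1977}, too, but no triangle inequality is present
there. On unweighted graphs, \citet{SkibskiSosnowska2018} axiomatize
distance-based centralities, and \citet{Skibski2021} derives the ranking by
distance sum from different axioms.

The devices used below are known. Averaging over relabellings is a standard
symmetrization; a close precedent is the treatment of pairwise comparison
matrices in \citet{Csato2018}. The induction of Subsection~\ref{Sec32} mixes a
matrix with its image under a transposition, as is done with vectors in the
theory of majorization \citep{HLP1934}. The star of Subsection~\ref{Sec33} is
the least squares star tree of phylogenetics, where neighbor joining starts
\citep{SaitouNei1987}. No result of these works is needed in our proofs.

\subsection{Aims and tools}\label{Sec13}

Our main aim is a short and complete proof from the hypotheses that the
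original proof uses. To compare two nodes, we average the network over all
relabellings of the \emph{other} nodes. The average is a metric, the two
distance sums are unchanged, and the two nodes become symmetric or one comes to
dominate the other. This is the whole argument.

We also determine what happens under the weaker readings. One of them cannot
be proved: \emph{with $IDD$ as formally defined and with the triangle
inequality, the theorem is false for $n\ge4$}. The table lists the results.
Anonymity and dominance preservation are assumed in every row, and $\IDDs$ is
the variant of $IDD$ that allows simultaneous transfers.

\begin{center}
\begin{tabular}{llll}
\toprule
Independence axiom & Triangle inequality & Characterization & Result\\
\midrule
$\IDDp$ & imposed     & holds             & Theorem~\ref{Theo1}\\
$IDD$   & imposed     & fails for $n\ge4$ & Proposition~\ref{Prop1}\\
$IDD$   & not imposed & holds             & Theorem~\ref{Theo2}(a)\\
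$\IDDs$ & imposed     & holds             & Theorem~\ref{Theo2}(b)\\
$\IDDa$ & imposed     & holds             & Theorem~\ref{Theo3}\\
\bottomrule
\end{tabular}
\end{center}

Section~\ref{Sec2} contains the model and the short proof, and can be read on
its own. Section~\ref{Sec3} establishes the other four rows, and
Section~\ref{Sec4} concludes. Generalized distance sum, the second topic of
\citet{Csato2015}, is not discussed.

\section{A short proof of the characterization}\label{Sec2}

We first fix the setting, then state the axioms and prove the theorem.

\subsection{The model}\label{Sec21}

The set of nodes $N=\{1,\dots,n\}$ is fixed throughout.

\begin{definition}\label{Def1}
\emph{Network}: A \emph{network} is a symmetric nonnegative $n\times n$ matrix
$D=(d_{ij})$ with zero diagonal. It is \emph{metric} (a \emph{transportation
network}) if $d_{ij}\le d_{ik}+d_{kj}$ for all $i,j,k\in N$.\footnote{Nothing
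changes if distances between distinct nodes are required to be positive, since
all our constructions preserve positivity.}
\end{definition}

\begin{notation}\label{Not1}
$\mathcal W^n$ is the set of networks and $\mathcal N^n$ is the set of metric
ones. For a permutation $\sigma$ of $N$, the relabelled network $\sigma D$ has
the entry $d_{ij}$ in position $(\sigma i,\sigma j)$.
\end{notation}

Both sets are closed under relabelling. Both are convex, since they are
defined by linear conditions.

\begin{definition}\label{Def2}
\emph{Accessibility index}: An \emph{accessibility index} is a map $f$ from
$\mathcal N^n$ or from $\mathcal W^n$ to $\mathbb R^n$, where lower values are
better. The \emph{distance sum} $\ds$ is the index
$d_i^\Sigma(D)=\sum_{m\in N}d_{im}$.
\end{definition}

\begin{definition}\label{Def3}
\emph{Order equivalence}: We write $f\approx\ds$ if
\begin{equation}\label{eq1}
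f_i(D)\le f_j(D)\iff d_i^\Sigma(D)\le d_j^\Sigma(D)
\end{equation}
for every $D$ in the domain of $f$ and every two distinct nodes $i,j$.
\end{definition}

As in \citet{Csato2015}, characterizing distance sum means proving
$f\approx\ds$.

\subsection{Axioms and characterization}\label{Sec22}

In every axiom, $D$ and $D'$ range over the domain of $f$.

\begin{definition}\label{Def4}
\emph{Anonymity} ($ANO$): $f_{\sigma i}(\sigma D)=f_i(D)$ for every node $i$
and every permutation $\sigma$.
\end{definition}

\begin{definition}\label{Def5}
\emph{Dominance preservation} ($DP$): $f_i(D)<f_j(D)$ whenever $i$
\emph{dominates} $j$, that is, $d_{im}\le d_{jm}$ for all $m\notin\{i,j\}$ and
at least one of these inequalities is strict.
\end{definition}

\begin{definition}\label{Def6}
\emph{Independence of distance distribution, pairwise form} ($\IDDp$): If
nodes $i$ and $j$ each have the same distance sum in $D'$ as in $D$, then
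\begin{equation}\label{eq2}
f_i(D)\le f_j(D)\ \Longrightarrow\ f_i(D')\le f_j(D').
\end{equation}
\end{definition}

Here, and in all later forms of the axiom, the roles of $D$ and $D'$ can be
exchanged. Hence \eqref{eq2} is in fact an equivalence. Distance sum clearly
satisfies all axioms of this paper.

\begin{notation}\label{Not2}
When $i\ne j$ are fixed, $\delta_m=d_{jm}-d_{im}$ for $m\notin\{i,j\}$. Thus
$d_j^\Sigma-d_i^\Sigma=\sum_m\delta_m$.
\end{notation}

\begin{lemma}\label{Lemma1}
Let $f$ satisfy $ANO$ and $DP$. If no two of the numbers $\delta_m$ have
opposite signs, then \eqref{eq1} holds for $D$, $i$ and $j$.
\end{lemma}

\begin{proof}
If all $\delta_m$ vanish, the two sums are equal and exchanging $i$ and $j$
fixes $D$, so $f_i(D)=f_j(D)$ by $ANO$. Otherwise the sums differ, the node
with the smaller sum dominates the other, and $DP$ applies.
\end{proof}

\begin{theorem}\label{Theo1}
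If $f:\mathcal N^n\to\mathbb R^n$ satisfies $ANO$, $DP$ and $\IDDp$, then
$f\approx\ds$.
\end{theorem}

\begin{proof}
Fix $D$ and $i\ne j$, and let $\bar D$ be the average of $\sigma D$ over the
permutations $\sigma$ that fix both $i$ and $j$. It is metric by convexity,
and it gives $i$ and $j$ their original distance sums because every $\sigma D$
does. By symmetry, all $\delta_m$ are equal in $\bar D$. So \eqref{eq1} holds
in $\bar D$ by Lemma~\ref{Lemma1}, and therefore in $D$ by $\IDDp$.
\end{proof}

\begin{remark}\label{Rem1}
The original proof orders the two nodes so that $d_i^\Sigma\le d_j^\Sigma$,
chooses a third node $k$, gives $j$ the distances of $i$ from the other nodes,
and adds the surplus $d_j^\Sigma-d_i^\Sigma$ to the link $jk$. Averaging needs
none of these steps. It also removes the need to check the triangle inequality,
a check that the original construction can fail.
\end{remark}

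\begin{example}\label{Examp1}
Place nodes $1,2,3,4$ on the real line at $0,2,4,7$, so that $d_1^\Sigma=13$
and $d_4^\Sigma=15$. For $i=1$ and $j=4$, the original construction gives
$(d'_{42},d'_{43})=(4,4)$ or $(2,6)$, depending on $k$. In either case
$d'_{12}+d'_{24}\le6<7=d'_{14}$, so $f$ is not defined at $D'$. The average has
\[
\bar d_{12}=\bar d_{13}=3,\qquad \bar d_{42}=\bar d_{43}=4,\qquad
\bar d_{23}=2,\qquad \bar d_{14}=7 .
\]
This is a metric in which node $1$ dominates node $4$.
\end{example}

\section{Weaker forms of the independence axiom}\label{Sec3}

Each axiom of this section follows from $\IDDp$. We begin with the formal
definition of \citet{Csato2015}, then repair the statement based on it, and
finish with the verbal form.

\subsection{A counterexample}\label{Sec31}

\begin{definition}\label{Def7}
\emph{Transfer}: Let $m,k,\ell$ be distinct nodes. A
\emph{$(k,\ell)$-transfer at $m$} lengthens one of the links $mk$ and $m\ell$
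by a positive amount and shortens the other by the same amount.
\end{definition}

\begin{definition}\label{Def8}
\emph{Independence of distance distribution} ($IDD$): Implication \eqref{eq2}
holds whenever $i,j,k,\ell$ are distinct and $D'$ arises from $D$ by a
$(k,\ell)$-transfer at $i$.
\end{definition}

This is Definition~6 of \citet{Csato2015}. For $n\le3$, Lemma~\ref{Lemma1}
gives $f\approx\ds$ without any independence axiom. For larger $n$, the
triangle inequality can forbid every transfer relevant to a pair of nodes.

\begin{proposition}\label{Prop1}
For every $n\ge4$, some index $g:\mathcal N^n\to\mathbb R^n$ satisfies $ANO$,
$DP$ and $IDD$, but $g\not\approx\ds$.
\end{proposition}

\begin{proof}
Let $L$ be the network whose nodes $1,\dots,n$ lie on the real line in this
order, with consecutive gaps $2,\dots,2,3$ (for $n=4$, see
Example~\ref{Examp1}). Its distance sums are
\[
d_m^\Sigma(L)=n^2-n+1-2(m-1)(n-m)\quad(m<n),\qquad d_n^\Sigma(L)=n^2-1 .
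\]
So the two ends have different sums, and both exceed the sum of every inner
node. Define $g(D)=\ds(D)$, except that if $D$ is a relabelling of $L$, the
values of its two ends are exchanged. The ends are the only pair at maximal
distance, hence $g$ is well defined and anonymous. It reverses the comparison
of the ends, so $g\not\approx\ds$, and it agrees with $\ds$ in every other
comparison. Since $\ds$ satisfies $DP$ and $IDD$, it is enough to show that
neither axiom ever applies to a pair of ends.

Neither end dominates the other: in $L$ we have $d_{12}=2<2n-3=d_{n2}$ and
$d_{n,n-1}=3<2n-4=d_{1,n-1}$.

If $i$ and $j$ are the ends of a relabelling of $L$, then
$d_{im}+d_{mj}=d_{ij}$ for all $m$. A $(k,\ell)$-transfer at $i$ with
$k,\ell\ne j$ shortens some link $im$ and keeps $d_{mj}$ and $d_{ij}$, so its
result is not metric. As transfers are reversible, $i$ and $j$ can be such ends
neither in the network $D$ nor in the network $D'$ of Definition~\ref{Def8}.
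\end{proof}

\subsection{Two repairs}\label{Sec32}

One can keep $IDD$ verbatim and enlarge the domain to $\mathcal W^n$, which is
where the original construction takes its values. Alternatively, one can keep
the domain and let several nodes act together.

\begin{definition}\label{Def9}
\emph{Independence of distance distribution, simultaneous form} ($\IDDs$):
Implication \eqref{eq2} holds whenever $i,j,k,\ell$ are distinct and $D'$
arises from $D$ by $(k,\ell)$-transfers, of possibly different amounts, at any
set of nodes outside $\{k,\ell\}$.
\end{definition}

\begin{theorem}\label{Theo2}
Let $f$ satisfy $ANO$ and $DP$. Then $f\approx\ds$ in each of these cases:
\begin{itemize}
\item[(a)] $f$ is defined on $\mathcal W^n$ and satisfies $IDD$;
\item[(b)] $f$ is defined on $\mathcal N^n$ and satisfies $\IDDs$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $i\ne j$. We prove \eqref{eq1} by induction on the number of nonzero
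$\delta_m$. By Lemma~\ref{Lemma1}, we may assume that $\delta_k>0>\delta_\ell$
for some $k,\ell$. Define $D'$ as follows.
\begin{itemize}
\item[(a)] Lengthen the link $ik$ and shorten the link $i\ell$ by
$\min\{\delta_k,-\delta_\ell\}$. Then $d'_{i\ell}\ge d_{j\ell}$, so
$D'\in\mathcal W^n$, and $\delta'_k=0$ or $\delta'_\ell=0$.
\item[(b)] Let $D'=(1-t)D+t\,\tau D$, where $\tau$ exchanges $k$ and $\ell$,
and $t=\delta_k/(\delta_k-\delta_\ell)\in(0,1)$. Then $D'$ is metric by
convexity, it arises from $D$ by $(k,\ell)$-transfers, and
$\delta'_k=(1-t)\delta_k+t\delta_\ell=0$.
\end{itemize}
In both cases $\delta_m$ is unchanged for $m\notin\{k,\ell\}$, so \eqref{eq1}
holds in $D'$ by induction. Passing between $D$ and $D'$ does not affect the
left side of \eqref{eq1}, by the independence axiom. Nor does it affect the
right side, since $i$ and $j$ keep their distance sums.
\end{proof}

\subsection{Changes that keep all distance sums}\label{Sec33}

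Averaging may alter the distance sums of the other nodes, so the verbal form of
the axiom calls for a different network.

\begin{definition}\label{Def10}
\emph{Independence of distance distribution, verbal form} ($\IDDa$):
Implication \eqref{eq2} holds for all $i,j$ whenever $\ds(D)=\ds(D')$.
\end{definition}

\begin{theorem}\label{Theo3}
If $f:\mathcal N^n\to\mathbb R^n$ satisfies $ANO$, $DP$ and $\IDDa$, then
$f\approx\ds$.
\end{theorem}

\begin{proof}
By Lemma~\ref{Lemma1}, we may assume $n\ge3$. For $D\in\mathcal N^n$, put
\[
c=\frac{1}{2(n-1)}\sum_{k\in N}d_k^\Sigma,\qquad
r_i=\frac{d_i^\Sigma-c}{n-2}.
\]
Summing $d_{k\ell}\le d_{ki}+d_{i\ell}$ over all ordered pairs $k\ne\ell$ gives
$c\le d_i^\Sigma$, that is, $r_i\ge0$. Hence the star network $D^*$, given by
$d^*_{ij}=r_i+r_j$ for $i\ne j$, is metric.\footnote{If $r_i=r_j=0$, the summed
inequalities are all tight. For a third node $k$ this gives
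$d_{jk}=d_{ji}+d_{ik}$ and $d_{ik}=d_{ij}+d_{jk}$, so $d_{ij}=0$. Thus positive
distances stay positive.} Since $\sum_k r_k=c$, the distance sum of $i$ in
$D^*$ is $(n-2)r_i+c=d_i^\Sigma(D)$. For any $i\ne j$, every $\delta_m$ equals
$r_j-r_i$ in $D^*$. So \eqref{eq1} holds in $D^*$ by Lemma~\ref{Lemma1}, and in
$D$ by $\IDDa$.
\end{proof}

\begin{remark}\label{Rem2}
By Theorem~\ref{Theo3}, the index of Proposition~\ref{Prop1} violates $\IDDa$.
On metric networks with $n\ge4$, the formal definition therefore does not imply
its verbal explanation, even in the presence of $ANO$ and $DP$.
\end{remark}

\section{Concluding remarks}\label{Sec4}

With independence in the form used by the original proof, the characterization
of distance sum comes down to the convexity of the set of metrics: one average
makes any two nodes comparable. The verbal form of the axiom is sufficient as
well. The formal two-link version is sufficient on the domain of all networks,
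but for $n\ge4$ it fails on the domain of metric ones, where allowing
simultaneous transfers restores the result.

Our counterexample is discontinuous and relies on tight triangle inequalities.
We have not settled whether $ANO$, $DP$ and $IDD$ characterize distance sum
among continuous indices on $\mathcal N^n$, or on the networks in which every
triangle inequality between three distinct nodes is strict.

\end{document}
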